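# Dueling for Stability: Polynomial-Time Uncoupled Learning of Stable Matchings from Any State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-sided markets in which players propose simultaneously and each learns only whether its own proposal was accepted. Earlier trial-and-error rules for this setting converge in general markets but come with no polynomial time bound, and random better or best responses can take exponential time. We give a rule that stores two arms and one counter, and uses no identifiers or shared clock. In every market with $N$ players and lists of length at most $K$, and from every joint state, each round after the first $\tilde O(N^2K^4+N^2K^2/\delta)$ is a stable matching with probability at least $1-\delta$. The dependence on $\delta$ is optimal up to a logarithm. A variant reaches the player-optimal stable matching in polynomial time. Both rules tolerate market changes and extend to unknown preferences. The analysis adapts the self-play argument of Saha and Gaillard for dueling bandits: each player duels an independent copy of its own proposal, and the sum of the resulting regrets bounds the number of rejections.

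## 1 Introduction

Workers who apply for jobs see little of the market beyond the replies they receive. Deferred acceptance (Gale and Shapley, 1962) needs no more information than this, but it needs a clean start and treats every rejection as final. Once a rival has left or a ranking has changed, old rejections are misleading, and nobody can order the market to start again.

**Uncoupled Matching Problem.** In each round, every player proposes to one arm and every arm accepts its favourite proposer. A player acts only on its own memory and its own outcome. The goal is a rule that brings the market to a stable matching quickly, whatever the memories initially contain.

**Related Works.** Satisfying random blocking pairs leads to stability almost surely (Roth and Vande Vate, 1990), but random better and best responses can need exponential time (Ackermann et al., 2011). Polynomial self-stabilizing protocols exist when neighbours can read each other's states (Laveau et al., 2017).

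In the bandit literature, Basu et al. (2021) and Kong and Li (2023) use synchronized phases from a common start. Liu et al. (2021) avoid phases, but their players observe the matches of others and their bound is exponential in the market size. Maheshwari et al. (2022) use only a player's own feedback, in a restricted class of markets. Closest to our question are Etesami and Srikant (2024) and Shah et al. (2024), discussed below. Chen et al. (2026) recently studied decentralized stable matching in dynamic markets. We could not consult their full text and cannot exclude an overlap, particularly with Section 6.2.

**Unresolved Question #1.** Etesami and Srikant (2024) prove fast convergence in hierarchical markets, and fast local convergence in general markets. Their global result for general markets rests on weak acyclicity, which gives no polynomial bound, and they turn to richer feedback for more speed.

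> *Can players who see only their own outcomes reach a stable matching in polynomial time, in every market and from every state?*

**Unresolved Question #2.** Shah et al. (2024) give an uncoupled rule that selects the player-optimal stable matching at all sufficiently late times. They leave faster convergence to future work.

> *Can the player-optimal matching also be reached in polynomial time from every state?*

**Unresolved Question #3.** Real markets change without notice, and players may have to learn their own rankings.

> *Do such guarantees survive disturbances and unknown preferences?*

**Our Contributions.** The answer to each question is yes.

1. **A reduction to dueling regret** (Section 4). Saha and Gaillard (2022) let two bandit learners duel each other. They evaluate the duel terms by symmetry, and impose the self-bounding condition of Zimmert and Seldin (2021) on the *sum* of the regrets. We carry this argument to $N$ competing players. A stable matching takes the place of the Condorcet winner, an analogy suggested by Gärdenfors (1975).
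2. **Polynomial convergence from any state** (Section 5), with logarithmic memory.
3. **Polynomial convergence to the player-optimal matching** (Section 6.1).
4. **Disturbances and unknown preferences** (Sections 6.2 and 6.3).

## 2 Problem Formulation

**Notations.** There are $N$ players. Player $m$ has a list $A_m$ of at most $K$ arms, $K\ge2$, with a strict order $\succ_m$. The last entry is a private arm $\varnothing_m$, which stands for staying single and always accepts $m$. Arm $k$ finds acceptable some of the players who list it, and orders them strictly by $\succ_k$.

A *matching* is an injective map $\mu$ with $\mu(m)\in A_m$ and $m$ acceptable to $\mu(m)$. A pair $(m,k)$ *blocks* $\mu$ if $k\succ_m\mu(m)$, $m$ is acceptable to $k$, and $k$ is unmatched or prefers $m$ to its partner. A matching is *stable* if no pair blocks it. It is *envy-free* if every blocking pair has an unmatched arm. There is a stable matching $\mu^*$ that every player weakly prefers to every stable matching (Gale and Shapley, 1962). We call it *player-optimal*.

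**Setup.** In round $t$, the players simultaneously propose to arms $a_{m,t}\in A_m$. Each arm accepts its best acceptable proposer and rejects the rest. Player $m$ observes only whether it was accepted. Until Section 6.3 it knows $\succ_m$. Players use independent private coins and share one parameter $D$, set from upper bounds on $N$ and $K$. A *configuration* is the tuple of their memory states.

**Objective.** Round $t$ is *stable* if $m\mapsto a_{m,t}$ is a stable matching. We want $t_0=\mathrm{poly}(N,K,1/\delta)$ such that, for every market and every initial configuration,
$$\Pr(\text{round } t\text{ is unstable})\le\delta\qquad\text{for all }t>t_0. \tag{1}$$

## 3 Warm-Up: Rising Above a Stable Matching

**Main Ideas: Algorithm Duel-DA.** A player runs deferred acceptance with one arm, its *champion*, and occasionally tries a better arm, as in trial-and-error learning (Young, 2009). After a successful trial it does not switch. It randomizes between the two arms until the new one has rejected it once or accepted it $D$ times. During this duel the player competes for two places, which causes rejections elsewhere. Section 4 uses those rejections to pay for the eventual switch.

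> **Algorithm 1: Duel-DA, for player $m$**
>
> **State:** a champion $c\in A_m$, and possibly a *challenger* $u\succ_m c$ with a score in $\{0,\dots,D-1\}$. A player without a challenger is *idle*.
>
> In each round:
> 1. If idle, propose to each $k\succ_m c$ with probability $1/(KD)$ (a *probe*), and otherwise to $c$. If not idle, propose to $c$ or $u$ with probability $1/2$ each.
> 2. If a probe is accepted, its arm becomes the challenger, with score $0$.
> 3. If a proposal to the challenger is rejected, become idle. If it is accepted, add one to the score. At score $D$ the challenger *wins*: set $c\leftarrow u$ and become idle.
> 4. If a proposal to the champion is rejected, move $c$ one place down the list, keeping any challenger.

A configuration is *above* a matching $f$ if each player $m$ weakly prefers its champion to $f(m)$.

**Theorem 1.** *Suppose all players run Algorithm 1.*

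*(a) A configuration above an envy-free matching stays above it forever.*

*(b) There is a stable matching $\mu^\circ$, depending only on the market, such that from any configuration the expected time to get above $\mu^\circ$ is at most $3NK^2D$.*

Appendix A gives the proof.

**Remark 1.** Being above $\mu^\circ$ does not imply stability. The champions could still wander among unstable matchings that all players weakly prefer to $\mu^\circ$. Ruling this out is the main difficulty.

## 4 Reduction from Rejections to Dueling Regret

This section applies to any rules under which the proposals of a round are independent given the past. Let $x_{m,t}$ be the conditional law of $a_{m,t}$. Let $a'_{m,t}$ be an independent draw from that law, used only in the analysis. Put $z_{m,t}(k)=1$ if arm $k$ would reject $m$ given the other proposals of round $t$, and $z_{m,t}(k)=0$ otherwise. Define the loss
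$$\ell_{m,t}(k):=z_{m,t}(k)+\tfrac16\,\mathbf 1\{a'_{m,t}\succeq_m k\}.$$
An arm is thus charged for a rejection, and for failing to beat the player's own second draw. For a bounded stopping time $\tau$, the regret against $k$ is
$$R_m(k):=\mathbf E\sum_{t\le\tau}\big(\ell_{m,t}(a_{m,t})-\ell_{m,t}(k)\big).$$

Let $r_t$ be the conditional expected number of rejections in round $t$, and let $v_{m,t}:=1-\|x_{m,t}\|_2^2$. Let $Z_m$ count the rejections of $m$ up to $\tau$, and let $V_m:=\sum_{t\le\tau}v_{m,t}$. Write $Z$ and $V$ for their sums over players.

**Theorem 2.** *Let $\mu$ be stable, and suppose $a_{m,t}\succeq_m\mu(m)$ almost surely for all $m,t$. Then*
$$R_m(\mu(m))=\mathbf E\big[Z_m-V_m/12\big],\qquad \sum_m v_{m,t}\le 6r_t. \tag{2}$$
*Consequently, the regrets are jointly self-bounding:*
$$\sum_m R_m(\mu(m))\ge\tfrac12\,\mathbf E Z. \tag{3}$$

*Proof.* By stability, a player whom $\mu(m)$ prefers to $m$ ranks that arm below its own partner, and so never proposes to it. Hence $\ell_{m,t}(\mu(m))=1/6$. By symmetry of the two draws, the event $a'_{m,t}\succeq_m a_{m,t}$ has conditional probability $(1+\|x_{m,t}\|_2^2)/2=1-v_{m,t}/2$. This proves the identity in (2).

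Fix a round and drop $t$. If $k\succeq_m\mu(m)$ and $m$ is acceptable to $k$, then $k$ is matched in $\mu$. So only the $N$ arms of $\mu$ can accept anyone, and the number of rejections equals the number of these arms with no acceptable proposer. That is,
$$r=\sum_{k\text{ matched in }\mu}q_k,\qquad q_k:=\prod_{m\text{ acceptable to }k}(1-x_m(k)).$$

For a fixed $k$, put $y_m:=(x_m(k)+x_m(k)^2)/2$ and $s_k:=\sum_m y_m$, summing over acceptable players. Then
$$1-y_m=(1-x_m(k))(1+x_m(k)/2)\le(1-x_m(k))\,e^{y_m}.$$
If $s_k\le1$, this gives $1-s_k\le\prod_m(1-y_m)\le e^{s_k}q_k\le e\,q_k$. If $s_k>1$, the bound $1-s_k\le e\,q_k$ is trivial. Summing over the $N$ arms,
$$e\,r\ge N-\tfrac12\sum_m\big(1+\|x_m\|_2^2\big)=\tfrac12\sum_m v_m.$$
Since $2e<6$, the inequality in (2) follows. Hence $\mathbf EV\le6\,\mathbf EZ$, which gives (3). ∎

The sum in (3) is essential. A dueling player who is never rejected gains regret $-1/24$ per round, and it is the other players who incur the corresponding rejections.

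## 5 Stability from Any State in Polynomial Time

Above a stable matching, a Duel-DA player has regret at most $2K+\mathbf E\tau/D$ against its stable partner. Theorem 2 then limits the number of rejections. An unstable market keeps producing rejections, so it cannot stay unstable for long.

Call a configuration *settled* if all players are idle and their champions form a stable matching.

**Theorem 3.** *Let all players run Algorithm 1 with an integer $D\ge60NK^2$. Put $H:=12NK^2D$ and $t_1:=2H\lceil\log_2D\rceil$.*

*(a) From any configuration, the expected time to reach a settled configuration is at most $H$.*

*(b) From a settled configuration, the champions stay unchanged for $n$ rounds with probability at least $1-nN2^{-D}/D$.*

*(c) From any configuration, each round $t>t_1$ is stable with probability at least $1-4N/D$.*

Appendix B gives the proof. The choice $D=\max\{60NK^2,\lceil4N/\delta\rceil\}$ achieves (1) with
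$$t_0=\tilde O\big(N^2K^4+N^2K^2/\delta\big).$$
Apart from its own list, a player stores $O(\log D)$ bits.

**Remark 2.** Every rule satisfying (1) has $t_0\ge1/\delta-2$. Take two players who both rank arm 1 above arm 2 and are acceptable to both. Arm 1 prefers player 1 in market $M$ and player 2 in market $M'$. Run the rule for $t_0$ rounds in $M$. The next $t_0+1$ rounds are all stable with probability at least $1-(t_0+1)\delta$. Such rounds have no collisions, so from the same configuration they unfold identically in $M'$, where they are unstable. Hence $1-(t_0+1)\delta\le\delta$.

## 6 Improvements Over Existing Matching Results

### 6.1 The Player-Optimal Matching

Shah et al. (2024) use occasional withdrawals to move a market up the lattice of stable matchings. We borrow that device. Under our rule, one sufficiently long withdrawal has probability at least $1/2$ of keeping the player's champion at or above its optimal stable partner forever.

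> **Algorithm 2: Duel-DA with pauses**
>
> Let $L:=6NK^2D$ and $h:=L+t_1+1$. At the start of every round, independently with probability $1/(Dh)$, begin or restart a *pause* of $L$ rounds. A pausing player is idle, has its first choice as champion, and proposes to its private arm. Outside pauses, follow Algorithm 1.

**Theorem 4.** *Let all players run Algorithm 2 with $D\ge60NK^2$, and put $t_2:=2Dh\lceil4\ln D\rceil+h$. From any configuration and for every $t>t_2$, the proposals of round $t$ equal $\mu^*$ with probability at least $1-6N/D$.*

Appendix C gives the proof. Error $\delta$ is thus reached after $\tilde O(N^3K^6+N^3K^2/\delta^2)$ rounds.

### 6.2 Disturbed Regime

Suppose an adaptive adversary may change rankings, add or remove players, overwrite states or falsify feedback, with $N$ and $K$ remaining upper bounds. Let $J$ be the number of rounds, among the first $T$, in which it acts. Stability refers to the current market.

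For each $t>t_1$, compare the actual run with an undisturbed copy that starts at round $t-t_1$ with the same market, configuration and coins. By Theorem 3(c), the copy is unstable in round $t$ with probability at most $4N/D$. The two runs agree unless the adversary acts in one of the rounds $t-t_1,\dots,t$. Each disturbed round lies in at most $t_1+1$ such windows. The same argument applies to Theorem 4.

**Corollary 1.** *Under Algorithm 1, the expected number of unstable rounds among the first $T$ is at most*
$$(t_1+1)(1+\mathbf EJ)+4NT/D.$$
*Under Algorithm 2, the expected number of rounds that differ from the current player-optimal matching is at most $(t_2+1)(1+\mathbf EJ)+6NT/D$.*

If $D$ is tuned to $T$ and to an upper bound on $J$, the first bound is $\tilde O\big(NK\sqrt{(J+1)T}+(J+1)N^2K^4\big)$.

### 6.3 Unknown Preferences

Now let the market be fixed and let $\succ_m$ be unknown, except that $\varnothing_m$ is last. An acceptance by any other arm yields an independent reward in $[0,1]$. Each player ranks its arms by their means, which differ by at least an unknown $\Delta\in(0,1]$. The horizon $T$ is known.

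For each non-private arm, the player keeps a level $\lambda$ and an interval of length $2^{-\lambda}$, initially $0$ and $[0,1]$.

- An arm is *doubtful* if its interval meets that of another arm of equal or higher level. Only rewards from doubtful arms are recorded.
- After $n_\lambda:=\lceil8\cdot4^\lambda\ln(2NKT^2)\rceil$ recorded rewards at level $\lambda$, the arm moves up one level. Its new interval is centred at the mean of those rewards.
- The *working ranking* lists the doubtful arms first, in a fixed order. The other arms have disjoint intervals and follow in decreasing order. The private arm is last.

The player runs Algorithm 1 or 2 with its working ranking, and drops any challenger when that ranking changes.

**Corollary 2.** *Let $G:=NK\log(2NKT)/\Delta^2$. Under Algorithm 1, the expected number of rounds among the first $T$ that are unstable for the true preferences is*
$$O\big(G+NKt_1\log(4/\Delta)+NT/D\big).$$
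*Under Algorithm 2, the expected number of rounds that differ from the true $\mu^*$ is $O(t_2G+NT/D)$.*

Appendix D gives the proof. In particular, for a horizon polynomial in $N,K,1/\Delta$ and $1/\delta$, the players play $\mu^*$ in all but an expected $\delta$ fraction of the rounds. Here the reward statistics must start empty. The rest of the initial state is arbitrary.

## 7 Discussions

One bit of private feedback per round is enough to repair any one-to-one two-sided market in polynomial time. Players achieve this by continuing to propose to their old partner while they test a new one. The proof uses joint self-bounding as Saha and Gaillard (2022) do, although the learner here is a two-arm rule and not Tsallis-INF.

**Future Works.** We have not optimized the powers of $N$ and $K$, and we do not know whether the $1/\delta^2$ in Section 6.1 can be reduced to $1/\delta$. It would also be useful to remove the need for a bound on the market size, and to treat arms with capacities and roommate markets.

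# Supplementary Material

## A Proof of Theorem 1

**(a)** Let the configuration be above an envy-free $f$. If $m'\succ_{f(m)}m$, then $f(m')\succ_{m'}f(m)$. No player proposes below its champion, so $m'$ does not propose to $f(m)$. Hence $f(m)$ cannot reject $m$. A champion moves down only when rejected, and only by one place, so it never passes $f(m)$.

**(b)** We follow a vacancy chain (Blum et al., 1997). The matching $f_0(m):=\varnothing_m$ is envy-free, and every configuration is above it.

If $f_i$ is envy-free but unstable, fix an unmatched arm $k$ that lies in a blocking pair. Let $m$ be its favourite among the players who block with it, and obtain $f_{i+1}$ by moving $m$ to $k$. No pair containing $k$ blocks $f_{i+1}$, by the choice of $m$. No player is worse off, so the other matched arms gain no blocking pairs. Thus $f_{i+1}$ is envy-free. Each step improves one player, so the sequence reaches a stable matching $\mu^\circ$ within $NK$ steps.

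It suffices to show that a configuration above $f_i$ gets above $f_{i+1}$ within $3KD$ expected rounds. By (a) it stays above $f_i$. Every player whom $k$ prefers to $m$ ranks $k$ below its partner in $f_i$, so $k$ never rejects $m$. A probe of $k$ by $m$ therefore starts a duel that $k$ wins. Until the champion of $m$ is at or above $k$, the following hold.

- Each idle round of $m$ is a probe of $k$ with probability $1/(KD)$. So there are at most $KD$ idle rounds in expectation.
- Each probe goes to $k$ with conditional probability at least $1/(K-1)$. Counting a duel already in progress, there are at most $K$ duels in expectation.
- A duel ends after at most $D$ proposals to the challenger. Given the past, it lasts at most $2D$ rounds in expectation.

The total is at most $KD+2KD$. ∎

## B Proof of Theorem 3

**(a)** By Theorem 1, it suffices to bound the expected settling time by $9NK^2D$ for a configuration above a stable matching $\mu$. The configuration stays above $\mu$, so Theorem 2 applies. Let $\tau$ be the number of rounds played before the first settled configuration, truncated at an arbitrary integer.

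*Step 1: the regret of one player.* Up to $\tau$, let $C_m$ count the rejections of $m$ by its champion, $U_m$ its proposals to a challenger, and $P_m$ its probes.

Every win, except possibly that of an initial challenger, uses $D$ of the $U_m$ proposals. So there are at most $1+U_m/D$ wins. In each stretch without a win, the champion moves down at most $K-1$ times. Hence
$$C_m\le2(K-1)+KU_m/D. \tag{4}$$

A probe is either rejected or starts a duel with at most one rejection by the challenger. Allowing for an initial challenger, $Z_m\le C_m+P_m+1$.

In a duel round, the challenger is chosen with probability $1/2=v_{m,t}$, so $\mathbf EU_m\le\mathbf EV_m$. Also $\mathbf EP_m\le\mathbf E\tau/D$. Since $K/D\le1/12$, the identity in (2) gives
$$R_m(\mu(m))\le2K+\mathbf E\tau/D.$$

*Step 2: self-bounding.* Let $C:=\sum_mC_m$. Summing the last bound and applying (3) gives the first inequality below. The second follows from (4) and $\mathbf EV\le6\,\mathbf EZ$.
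$$\mathbf EZ\le4NK+\frac{2N}{D}\,\mathbf E\tau,\qquad \mathbf EC\le2NK+\frac{6K}{D}\,\mathbf EZ. \tag{5}$$

*Step 3: unsettled rounds cause rejections.* Each round $t\le\tau$ starts in one of three situations.

1. Some player has a challenger. Its $v_{m,t}$ equals $1/2$, so $r_t\ge1/12$ by (2).
2. All players are idle, but the champions do not form a matching. Then two champions coincide, or some player is unacceptable to its champion. So $r_t\ge(1-1/D)^2\ge1/12$.
3. All players are idle, and the champions form an unstable matching $\nu$. As in the proof of Theorem 2, an arm $k\succeq_m\mu(m)$ that finds $m$ acceptable is matched in $\mu$. So $\nu$ uses exactly the arms of $\mu$, and the arm of a blocking pair $(m,k)$ is one of them. Thus $k$ is the champion of some $m'$ with $m\succ_km'$. With probability at least $(1-1/D)/(KD)\ge1/(2KD)$, player $m$ probes $k$ while $m'$ proposes to it. Then $m'$ is rejected by its champion.

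The expected number of rounds of the first two kinds is at most $12\,\mathbf EZ$. The expected number of the third kind is at most $2KD\,\mathbf EC$. By (5) and $12(1+K^2)\le15K^2$,
$$\mathbf E\tau\le4NK^2D+15K^2\,\mathbf EZ\le4NK^2D+60NK^3+\frac{30NK^2}{D}\,\mathbf E\tau.$$
As $D\ge60NK^2$, the last coefficient is at most $1/2$, and $60NK^3\le KD\le NK^2D/2$. Therefore $\mathbf E\tau\le9NK^2D$. Monotone convergence removes the truncation.

**(b)** Let the settled champions be $\nu$. By the proof of Theorem 1(a), no champion is rejected before the first win, so until then the champions remain $\nu$. During this time a proposal of $m$ to an arm $k\succ_m\nu(m)$ is accepted with conditional probability at most $1/2$. Indeed, either $m$ is unacceptable to $k$, or $k$ has a preferred partner who proposes to it with probability at least $1/2$.

A given probe therefore leads to the first win with probability at most $2^{-D}$. The expected number of probes in $n$ rounds is at most $nN/D$. This proves (b).

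**(c)** Start again from a settled configuration. Let $p_t$ be the probability that there is no win before round $t$ and that $m$ starts round $t$ with a challenger. By the acceptance bound just proved,
$$p_1=0,\qquad p_{t+1}\le\tfrac34p_t+\tfrac1{2D}.$$
Hence $p_t\le2/D$. The probability that there is no win before round $t$ and that $a_{m,t}\ne\nu(m)$ is thus at most $p_t/2+1/D\le2/D$.

Now take any initial configuration and any $t>t_1$. By (a) and Markov's inequality, each block of $2H$ rounds reaches a settled configuration with conditional probability at least $1/2$. So the $t_1$ rounds before round $t$ reach one, except with probability $1/D$.

Apply the strong Markov property at that time. By (b), a win occurs before round $t$ with probability at most $t_1N2^{-D}/D\le N/D$, because $t_1\le D^3\le2^D$. The probability of no win but some deviation in round $t$ is at most $2N/D$. The three errors sum to at most $4N/D$. ∎

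## C Proof of Theorem 4

Theorem 1 remains true with pauses. A pausing player competes with nobody and its champion only moves up, which preserves (a). In (b), a pause by the player being moved ends that step at once.

The next lemma is a variant of the classical decomposition lemma (see Roth and Sotomayor, 1990).

**Lemma 1.** *Let $\nu$ be stable in the market without player $m$. There is an envy-free matching $f$ of the full market with $f(m)=\mu^*(m)$ and $f(i)\preceq_i\nu(i)$ for all $i\ne m$.*

*Proof.* Let $S:=\{i\ne m:\nu(i)\prec_i\mu^*(i)\}$. Define $f:=\nu$ on $S$ and $f:=\mu^*$ elsewhere. For an arm $k$ matched in $\mu^*$, write $k^*$ for its partner. We first show:

$(\ast)$ *If $i\ne m$, $k\succ_i\nu(i)$ and $i\succeq_kk^*$, then $k=\nu(i')$ for some $i'\in S$ with $i'\succ_ki$.*

Stability of $\nu$ gives a player $i'\succ_ki$ with $\nu(i')=k$. Since $i'\succ_kk^*$, stability of $\mu^*$ forces $\mu^*(i')\succ_{i'}k$. So $i'\in S$.

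Applying $(\ast)$ with $k=\mu^*(i)$ for each $i\in S$ shows $\mu^*(S)\subseteq\nu(S)$. The two sets have the same size, so they are equal. Thus $f$ is a matching on the arms of $\mu^*$, and each such arm $k$ weakly prefers its partner in $f$ to $k^*$.

Suppose $(i,k)$ blocks $f$, with $k=f(j)$. Then $i\succ_kj\succeq_kk^*$. If $i\notin S$, the pair blocks $\mu^*$, which is impossible. If $i\in S$, then $(\ast)$ gives $i'\in S$ with $f(i')=k$ and $i'\succ_ki\succ_kj$. This contradicts $f(j)=k$. ∎

Call $m$ *secured* once the configuration is above an envy-free matching that assigns $\mu^*(m)$ to $m$. Its champion then stays at or above $\mu^*(m)$ forever.

When $m$ begins a pause, the other players face the market without $m$ for $L=6NK^2D$ rounds. By Theorem 1 and Markov's inequality, they end these rounds above a stable matching of that market with probability at least $1/2$. The champion of $m$ is then its first choice, so $m$ is secured by Lemma 1.

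Consider a block of $2Dh$ rounds. Player $m$ begins a pause in its first half with probability at least $1-1/e\ge1/2$. Since $L\le Dh$, the block secures $m$ with conditional probability at least $1/4$. After $\lceil4\ln D\rceil$ blocks, all players are secured except with probability $N/D$. From then on the configuration is above $\mu^*$.

Fix $t>t_2$. The $h$ rounds ending with round $t$ come after these blocks. Except with probability $N/D$, no pause begins in them. Condition on this event, which is independent of all other coins. All pauses end within the first $L$ of these rounds, and the remaining $t_1+1$ rounds follow Algorithm 1. By Theorem 3(c), round $t$ is stable except with probability $4N/D$. A stable matching that all players weakly prefer to $\mu^*$ equals $\mu^*$. The total error is at most $6N/D$. ∎

## D Proof of Corollary 2

Whether a reward is recorded is decided before it is seen. By Hoeffding's inequality, a new interval misses its mean with probability at most $2\exp(-n_\lambda4^{-\lambda}/8)\le1/(NKT^2)$. So all intervals are correct except with probability $1/T$. The exceptional event adds at most one to any expected count of rounds.

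Suppose the intervals are correct. A doubtful arm at level $\lambda$ then satisfies $\Delta\le2^{1-\lambda}$. Each player therefore raises the level of each arm at most $\log_2(4/\Delta)$ times, and there are $O(G)$ acceptances by doubtful arms in total. Moreover:

$(\ast\ast)$ *If $j$ is not doubtful for $m$, every arm that $m$ truly prefers to $j$ is above $j$ in the working ranking. Arms that are not doubtful appear in their true order.*

**Algorithm 1.** Working rankings change only when a level changes. Apply Corollary 1 to the working market, with $\mathbf EJ\le NK\log_2(4/\Delta)+1$. By $(\ast\ast)$, a round that is stable in the working market and has no acceptance by a doubtful arm is truly stable. This gives the first bound.

**Algorithm 2.** Fix $t>t_2$. At the start of round $t-t_2$, form a market $\tilde M$ from the working rankings. In it, make $m$ unacceptable to every arm that is doubtful for $m$ and that $m$ truly ranks below $\mu^*(m)$. Run a copy of Algorithm 2 in $\tilde M$ with the same configuration and coins.

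If no doubtful arm accepts in rounds $t-t_2,\dots,t$ of the actual run, then no ranking changes and every arm accepts the same player in both runs. By Theorem 4, except with probability $6N/D$, the copy plays the player-optimal matching $\nu$ of $\tilde M$ in round $t$. We claim that $\nu=\mu^*$ whenever the intervals are correct and $\nu$ gives no player a doubtful arm.

First, $\mu^*$ is stable in $\tilde M$. Let $k$ be above $\mu^*(m)$ in the working ranking, with $m$ acceptable to $k$ in $\tilde M$. If $k$ is doubtful, then $m$ truly prefers $k$, by the construction of $\tilde M$. If $k$ is not doubtful, neither is $\mu^*(m)$, and $(\ast\ast)$ gives the same conclusion. So a pair blocking $\mu^*$ in $\tilde M$ would block it in the true market.

It follows that each $\nu(m)$ is at or above $\mu^*(m)$ in the working ranking. As $\nu(m)$ is not doubtful, neither is $\mu^*(m)$, and $(\ast\ast)$ shows that the same order holds in the true ranking.

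Finally, suppose $(m,k)$ truly blocks $\nu$. Then $m$ truly prefers $k$ to $\mu^*(m)$, so $m$ is acceptable to $k$ in $\tilde M$. By $(\ast\ast)$ the pair blocks $\nu$ in $\tilde M$, a contradiction. Thus $\nu$ is truly stable and weakly preferred to $\mu^*$ by every player, so $\nu=\mu^*$.

Each acceptance by a doubtful arm lies in at most $t_2+1$ windows. The expected number of rounds that differ from $\mu^*$ is therefore $O(t_2G)+6NT/D$. ∎
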